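# Condorcet Winners after Opinion Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following question about elections in social networks: *if an odd number $n$ of users start with independent random opinions about $r$ candidates, and vote after Friedkin-Johnsen (FJ) diffusion up to a time horizon, how unlikely can the network make a Condorcet winner?* Without diffusion, a winner is known to exist with probability of order $r^{-(n-1)/(n+1)}$ for fixed $n$.

Suppose that all candidates share the same influence and stubbornness matrices. For log-concave initial opinions, such as uniform ones, no network has a worse exponent at fixed $n$ than the empty network. Moreover, the probability is at least $r^{-C}$, where $C$ does not depend on the number of users, the network, or the horizon. For arbitrary atomless opinion distributions and fixed, sufficiently large $n$, the worst case is $r^{1-\kappa+o(1)}$. Here $\kappa\in\{3,4,5\}$ is the maximum Condorcet dimension of an election. If stubbornness may depend on the candidate, the infimum over all networks with uniform opinions is exactly $r/2^{r-1}$.

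## I. Introduction

Saha, Ke, Khan, and Lakshmanan [1] combine opinion diffusion with voting. Each user holds a real-valued opinion about every candidate, the opinions about different candidates diffuse independently, and an election is held at a time horizon. Their Copeland objective selects seeds to bring a target candidate close to being a *Condorcet winner*, who defeats every rival one-on-one. They note that such a winner need not exist. We ask how the diffusion itself affects its existence.

The classical benchmark is *impartial culture*, in which voters have independent, uniformly random rankings. For fixed odd $n$, Sauermann [2] showed that a Condorcet winner then exists with probability $\Theta(r^{-(n-1)/(n+1)})$. This is the model of [1] with random opinions at horizon $0$.

At a positive horizon the analysis no longer applies, since one initial opinion can enter every ballot. One might expect averaging to help, because it correlates the users positively. We show that the worst case depends sharply on two features of the model: the distribution of the initial opinions, and whether the candidates share their diffusion matrices.

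**Applications.** With shared matrices, our bounds divided by $r$ bound the probability that a target attains the maximum Copeland score before any seed is placed. They also apply to $n$ voters who score random alternatives by nonnegative linear functions of $n$ independent attributes.

**Challenges and Our Contributions.** We need bounds that hold for every pattern of dependence that a network can create. Throughout, $n$ is odd, the initial opinions are independent, and each user draws her opinions about all candidates from one distribution. The first three results assume shared matrices.

- **Optimal Exponent.** For log-concave opinions, a winner exists with probability at least $r^{-(n-1)/(n+1)}/O(\log r)^{2n}$. Thus the exponent of [2] is the worst over all networks and horizons (§IV).
- **Any Number of Users.** For log-concave opinions, the probability is at least $r^{-C}$ for an absolute constant $C$. Majorities in a large electorate can be very narrow, so we cannot afford to lose a constant fraction of the votes. We combine an equilibrium argument with Efron's monotonicity theorem (§V).
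- **Condorcet Dimension.** For arbitrary atomless distributions and fixed large $n$, the worst exponent is exactly $\kappa-1\ge2$. Diffusion can therefore make winners polynomially rarer. The extremal distribution depends on $r$ (§VI).
- **Candidate-specific Diffusion.** Without shared matrices and with unrestricted $n$, the infimum for uniform opinions is exactly $r/2^{r-1}$ (§VII).

We discuss related work in §VIII and conclude in §IX.

## II. Preliminaries

There are $n=2k-1$ users, so a majority has at least $k$ members. The candidates are $c_1,\dots,c_r$, with $r\ge2$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp$ hide only positive absolute constants.

### A. Opinion Diffusion Model

As in [1], candidate $c_q$ has a column-stochastic influence matrix $W_q$ and a diagonal stubbornness matrix $D_q$ with entries in $[0,1]$. Self-loops are allowed. The row vector of opinions about $c_q$ evolves by
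$$B_q^{(t+1)}=B_q^{(t)}W_q(I-D_q)+B_q^{(0)}D_q .$$
The case $D_q=0$ is the DeGroot model.

We call the matrices *shared* if $W_q$ and $D_q$ do not depend on $q$. By induction on $t$, there is then one row-stochastic matrix $A=(a_{vi})$ such that a candidate with initial opinions $x\in[0,1]^n$ has opinions $Ax$ at the horizon. Every row-stochastic $A$ occurs: take $t=1$, $D_q=0$, and $W_q=A^{\top}$.

### B. Problem Formulation

User $i$ has an atomless distribution $\mu_i$ on $[0,1]$. The initial opinions $b^{(0)}_{qi}\sim\mu_i$ are mutually independent, and we write $\mu=\prod_i\mu_i$. Each user ranks the candidates by her opinions at time $t$. Ties have probability zero.

**Problem 1 (FJ-Condorcet).** *Let $P$ be the probability that some candidate is preferred to each rival by a majority at time $t$. How small can $P$ be over all networks and horizons?*

**Example 1.** Take the cycle $1\to2\to3\to1$ with stubbornness $1/2$. Let the initial opinions about $c_1,c_2,c_3$ be $(0.8,0,1)$, $(0.7,0.5,0.3)$, and $(0.3,0.7,0.5)$. Then $c_1$ is the Condorcet winner at time $0$. At time $1$ the opinions are $(0.9,0.4,0.5)$, $(0.5,0.6,0.4)$, and $(0.4,0.5,0.6)$, and the majority relation is a cycle.

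### C. Probabilistic Tools

We call the opinions *log-concave* if each $\mu_i$ has a log-concave density. Examples are the uniform and truncated normal distributions. An event is *increasing* if raising coordinates preserves it. We use the following results.

**Harris's inequality [3].** Under a product measure, nondecreasing square-integrable functions have nonnegative covariance.

**Log-concave variables [4].** Sums of independent log-concave variables are log-concave. If $Z$ is log-concave with standard deviation $\sigma$, then its distribution and survival functions are log-concave, its density is at most $1/\sigma$, and $\Pr(|Z-\mathbb EZ|>s\sigma)\le e^{1-s}$. The last bound implies
$$\ln\mathbb E\,e^{\theta(Z-\mathbb EZ)}\lesssim\theta^2\sigma^2\qquad\text{for }|\theta|\sigma\le1/2. \tag{1}$$

**Efron's theorem [5].** If $Z_1,\dots,Z_n$ are independent and log-concave, and $E$ is an increasing event, then $\Pr(E\mid\sum_iZ_i=u)$ is nondecreasing in $u$. The same holds for $\langle\omega,Z\rangle$ with any nonzero $\omega\ge0$, by rescaling and averaging out the coordinates of weight zero.

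## III. Basic Results & Solution Framework

**Table I.** The worst case of $P$ over networks, horizons, and the allowed distributions.

| Matrices | Opinions | Odd $n$ | Worst case | Theorem |
|---|---|---|---|---|
| Shared | Log-concave | Fixed | $r^{-(n-1)/(n+1)+o(1)}$ | 1 |
| Shared | Log-concave | Any | At least $r^{-C}$ | 2 |
| Shared | Atomless | Fixed, large | $r^{1-\kappa+o(1)}$ | 3 |
| Candidate-specific | Uniform | Any | $r/2^{r-1}$ | 4 |

For shared matrices, we look for initial opinions that a random rival rarely defeats.

**Definition 1 (Safe Set).** For $Y\sim\mu$, let
$$\ell(x)=\Pr\big((AY)_v\ge(Ax)_v\text{ for at least }k\text{ users }v\big).$$
The safe set is $\mathcal S=\{x:\ell(x)\le1/(2r)\}$.

**Lemma 1.** *With shared matrices, $P\ge\frac r2\,\mu(\mathcal S)$.*

*Proof.* By the union bound, a candidate with safe initial opinions is a Condorcet winner with conditional probability at least $1/2$. The winning events of the $r$ candidates are disjoint. ∎

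To reach the safe set, we divide a budget among the initial opinions. The next lemma supplies a division that is optimal at the prices it induces, as in a Lindahl equilibrium [6].

**Lemma 2.** *If $K\subset\mathbb R^n$ is nonempty, compact, and convex, and $\pi:K\to\mathbb R^n$ is continuous, then some $h\in K$ satisfies $\langle\pi(h),y\rangle\le\langle\pi(h),h\rangle$ for all $y\in K$.*

*Proof.* By Brouwer's theorem, some $h$ equals the Euclidean projection of $h+\pi(h)$ onto $K$. The claim is the optimality condition for that projection. ∎

Finally, let $\mu_i$ be log-concave with density $f_i$ and distribution function $F_i$, and put $T_i(s)=F_i^{-1}(1-e^{-s})$. We can write $Y_i=T_i(\xi_i)$ with independent exponential variables $\xi_i$ of mean $1$. Since $T_i$ inverts the convex increasing function $-\ln(1-F_i)$, it is concave. Its derivative is positive and continuous on $(0,\infty)$. Hence, for $s>0$,
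$$x_i\ge T_i(s)\quad\Longrightarrow\quad Y_i-x_i\le T_i'(s)(\xi_i-s). \tag{2}$$

## IV. Log-concave Opinions: The Optimal Exponent

**Theorem 1.** *With shared matrices and log-concave opinions, every network and horizon satisfies*
$$P\ \ge\ \frac{r^{-(n-1)/(n+1)}}{(C_0\ln r)^{2n}},$$
*where $C_0$ is an absolute constant. For every fixed odd $n$, the exponent of $r$ is optimal.*

*Proof.* Let $L=\ln(2r)$ and $\delta=1/(L+1)$, and set
$$s=\frac{L+n\ln(1/\delta)}{1-\delta},\qquad \beta=\frac{ns}{k}.$$
On $K=\{h\ge0:\sum_ih_i=\beta\}$ define
$$\omega_{vi}=a_{vi}T_i'(1+h_i),\qquad \pi(h)=\sum_v\frac{\omega_v}{\langle\omega_v,\mathbf 1+h\rangle}.$$
Fix $h$ from Lemma 2 and write $\pi=\pi(h)$. Then $\beta\max_i\pi_i=\langle\pi,h\rangle\le n$.

Suppose that $x_i\ge T_i(1+h_i)$ for all $i$. By (2), a user $v$ with $(AY)_v\ge(Ax)_v$ satisfies $\langle\omega_v,\xi\rangle\ge\langle\omega_v,\mathbf 1+h\rangle$. If there are $k$ such users, then
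$$k\le\langle\pi,\xi\rangle\le\frac n\beta\sum_i\xi_i,$$
so $\sum_i\xi_i\ge s$. Markov's inequality applied to $e^{(1-\delta)\sum_i\xi_i}$ gives
$$\ell(x)\le\delta^{-n}e^{-(1-\delta)s}=\frac1{2r}.$$
All these $x$ are therefore safe, and $\mu(\mathcal S)\ge e^{-n-\beta}$.

We have $s\le L+1+n+n\ln(L+1)$ and $n/k<2$. Lemma 1 yields
$$P\ge\tfrac18\,e^{-3n-2}(L+1)^{-2n}\,r^{1-n/k}.$$
Since $n/k-1=(n-1)/(n+1)$, the bound follows. At $t=0$ the rankings form an impartial culture, so [2, Theorem 1] shows that the exponent is optimal. ∎

**Remark.** The argument up to the bound on $\mu(\mathcal S)$ works for any $\delta\in(0,1)$. Taking $\delta=n/L$ gives $P\ge r^{-1-o(1)}$ whenever $n=o(\log r)$.

## V. Log-concave Opinions: Any Number of Users

The proof of Theorem 1 pays at least a constant factor in probability for each user. To remove the dependence on $n$, we allow an initial opinion to be biased only slightly, at a cost quadratic in the bias. Throughout this section the matrices are shared and the opinions are log-concave.

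### A. A Biased Candidate

Fix a vector $h\ge0$. Call coordinate $i$ *light* if $h_i<4$, and *heavy* otherwise. Let $\nu_h$ be the law of a vector $X$ with the following independent coordinates:

- For light $i$, $X_i$ has distribution function $F_i^{1+h_i}$.
- For heavy $i$, $X_i$ has law $\mu_i$ conditioned on being at least $T_i(h_i)$.

Define the cost
$$\Phi(h)=\sum_i\frac{h_i^2}{1+h_i}.$$
It is convex, and $\Phi(\Lambda h)\le\Lambda^2\Phi(h)$ for $\Lambda\ge1$. The second moment of the likelihood ratio of $X_i$ with respect to $\mu_i$ is $1+h_i^2/(1+2h_i)$ for light $i$, and $e^{h_i}$ for heavy $i$. Therefore
$$\mathbb E_\mu\big[(d\nu_h/d\mu)^2\big]\le e^{2\Phi(h)}. \tag{3}$$

Let $Y,Y'\sim\mu$ be independent of each other and of $X$. Put $\lambda_i=T_i'(\max\{h_i,4\})$, which is continuous in $h_i$, and define
$$Z_i=\begin{cases}(Y_i-X_i)/\lambda_i&\text{if $i$ is light},\\ \xi_i-h_i&\text{if $i$ is heavy}.\end{cases}$$
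The $Z_i$ are independent and log-concave. For light $i$, this uses the log-concavity of the density $(1+h_i)F_i^{h_i}f_i$. By (2),
$$Y_i-X_i\le\lambda_iZ_i\qquad\text{for all }i. \tag{4}$$
For light $i$, also let $S_i=(Y_i-Y_i')/\lambda_i$. This variable is symmetric and log-concave.

**Lemma 3.** *For light $i$, the variable $Z_i$ is stochastically dominated by the mixture that equals $-|S_i|$ with probability $h_i/(2+h_i)$, and $S_i$ otherwise.*

*Proof.* Drop the index $i$, let $N=1+h$, and fix $z\ge0$. The variables $V=F(Y-z)$ and $V'=1-F(Y+z)$ both have mean $p=\Pr(Y-Y'>z)$. Apart from possible atoms at $0$, their densities at $u\in(0,1)$ are
$$\frac{f(F^{-1}(u)+z)}{f(F^{-1}(u))}\qquad\text{and}\qquad\frac{f(F^{-1}(1-u)-z)}{f(F^{-1}(1-u))}.$$
Both densities are nonincreasing in $u$, by log-concavity.

A convex function $\chi$ with $\chi(0)=0$ and $\int_0^1\chi=0$ is first nonpositive and then nonnegative. Hence $\mathbb E\chi(V)\le0$ and $\mathbb E\chi(V')\le0$. We use $\chi(u)=u^N-\frac{2u}{N+1}$ for $V$, and $\chi(u)=(1-u)^N-1+\frac{2Nu}{N+1}$ for $V'$. This gives
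$$\Pr(Y-X>z)=\mathbb EV^N\le\frac{2p}{N+1},$$
$$\Pr(Y-X<-z)=\mathbb E\big[1-(1-V')^N\big]\ge\frac{2Np}{N+1}.$$
The right-hand sides are exactly the corresponding tails of $\lambda$ times the mixture. ∎

**Lemma 4.** *For light $i$, we have $\mathbb E|S_i|\asymp1$ and $\mathbb ES_i^2\asymp1$. For all $i$, we have $\operatorname{Var}Z_i\asymp1$ and $-\mathbb EZ_i\gtrsim h_i$.*

*Proof.* A heavy $Z_i$ has variance $1$ and mean $1-h_i\le-3h_i/4$.

Let $i$ be light, and let $\sigma_i^2=\operatorname{Var}Y_i$. Then $\lambda_i=e^{-4}/f_i(T_i(4))\ge e^{-4}\sigma_i$. Concavity gives $\lambda_i\le T_i(4)-T_i(3)$, so
$$2\sigma_i^2=\mathbb E(Y_i-Y_i')^2\ge e^{-4}(1-e^{-3})\lambda_i^2.$$
Thus $\lambda_i\asymp\sigma_i$ and $\mathbb ES_i^2\asymp1$. The density of $S_i$ is then bounded by an absolute constant, so $\mathbb E|S_i|\asymp1$.

The density of $X_i$ is at most $5f_i$, which gives $\sigma_i^2/\lambda_i^2\le\operatorname{Var}Z_i\le5\,\mathbb ES_i^2$. Finally, Lemma 3 gives $-\mathbb EZ_i\ge\frac{h_i}{6}\mathbb E|S_i|$. ∎

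### B. The Vote of One User

For nonzero $\omega\ge0$, let
$$\rho(\omega)=\|\omega\|+\langle\omega,h\rangle .$$
We first bound the advantage that the bias gives with one user. We then bound how much of it the rival recovers on an increasing event. Both bounds have the denominator $\rho(\omega)$, which is what allows us to compare them.

**Lemma 5.** *There is an absolute constant $\gamma>0$ such that, for every nonzero $\omega\ge0$,*
$$\Pr(\langle\omega,Z\rangle\ge0)\le\frac12-\gamma\,\frac{\langle\omega,h\rangle}{\rho(\omega)}.$$

*Proof.* **(1) Domination.** Form a random set $J$ by including each light $i$ with probability $h_i/(2+h_i)$, independently of everything else. Define
$$H=\sum_{\text{light }i\notin J}\omega_iS_i,\qquad R=\sum_{i\in J}\omega_i|S_i|+\sum_{\text{heavy }i}\omega_ih_i,\qquad \tau=\sum_{\text{heavy }i}\omega_i\xi_i.$$
By Lemma 3, $\langle\omega,Z\rangle$ is stochastically dominated by $H-R+\tau$. Given $J$, the variables $H,R,\tau$ are independent. Also, $\mathbb E\tau\le R/4$ holds surely.

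Let $G(x)=\Pr(H<x\mid J)-\Pr(H>x\mid J)$. Given $J$, the variable $H$ is either symmetric and log-concave or identically zero. Thus $G$ is odd, nondecreasing, and concave on $[0,\infty)$. Since $\langle\omega,Z\rangle$ has a density,
$$\Pr(\langle\omega,Z\rangle\ge0)\le\Pr(H>R-\tau)\le\tfrac12-\tfrac12\,\mathbb E\,G(R-\tau).$$

**(2) Removing $\tau$.** For $R>0$, we claim that $G(R-\tau)\ge G(R)(1-2\tau/R)$. If $\tau\le R$, concavity gives the stronger bound $G(R)(1-\tau/R)$. If $\tau>R$, then
$$G(R-\tau)\ge-G(\tau)\ge-\frac\tau R\,G(R)\ge G(R)\Big(1-\frac{2\tau}R\Big).$$
If $R=0$, then $\tau=0$. Averaging over $\tau$ first, we obtain $\mathbb E\,G(R-\tau)\ge\frac12\mathbb E\,G(R)$.

**(3) Estimating $G(R)$.** By Lemma 4, $\mathbb E[H^2\mid J]\lesssim\|\omega\|^2$. Chebyshev's inequality gives $G(C_1\|\omega\|)\ge1/2$ for an absolute constant $C_1$. Concavity and monotonicity then give $G(R)\gtrsim R/(R+\|\omega\|)$.

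Lemma 4 also gives $\mathbb ER\asymp\langle\omega,h\rangle$ and
$$\operatorname{Var}R\lesssim\sum_i\omega_i^2h_i\le\|\omega\|\langle\omega,h\rangle.$$
If $\langle\omega,h\rangle=0$, steps (1) and (2) already prove the lemma. Otherwise, the Cauchy-Schwarz inequality gives
$$\mathbb E\,\frac{R}{R+\|\omega\|}\ \ge\ \frac{(\mathbb ER)^2}{\mathbb ER^2+\|\omega\|\,\mathbb ER}\ \gtrsim\ \frac{\langle\omega,h\rangle}{\rho(\omega)}.\qquad∎$$

**Lemma 6.** *There is an absolute constant $\Gamma$ with the following property. Let $E$ be an increasing event of $Z$ with positive probability, and let $y=\mathbb E[Z\mid E]-\mathbb EZ$. Then:*

1. *$y\ge0$ and $\Phi(y)\le\Gamma\ln(1/\Pr(E))$.*
2. *For every nonzero $\omega\ge0$,*
$$\Pr(\langle\omega,Z\rangle\ge0\mid E)\le\Pr(\langle\omega,Z\rangle\ge0)+\Gamma\,\frac{\langle\omega,y\rangle}{\rho(\omega)}.$$

*Proof.* **(1)** Harris's inequality gives $y\ge0$. Set $\theta_i=\eta y_i/(1+y_i)$ for a small absolute constant $\eta>0$. By Jensen's inequality, Equation (1), and Lemma 4,
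$$\Pr(E)\,e^{\langle\theta,y\rangle}\le\mathbb E\,e^{\langle\theta,Z-\mathbb EZ\rangle}\le e^{C_2\|\theta\|^2}$$
for an absolute constant $C_2$. Here $\langle\theta,y\rangle=\eta\Phi(y)$ and $\|\theta\|^2\le\eta^2\Phi(y)$. With $\eta\le1/(2C_2)$, we obtain $\Phi(y)\le(2/\eta)\ln(1/\Pr(E))$.

**(2)** Let $U=\langle\omega,Z\rangle$, $I=\mathbf 1[U\ge0]$, and $g(u)=\Pr(E\mid U=u)/\Pr(E)$. Then
$$\operatorname{Cov}(g(U),U)=\langle\omega,y\rangle,\qquad \operatorname{Cov}(g(U),I)=\Pr(U\ge0\mid E)-\Pr(U\ge0).$$
Each $Z_i$ takes both signs with positive probability, so $p=\Pr(U\ge0)$ lies in $(0,1)$. Put
$$\Delta=\mathbb E[U\mid U\ge0]-\mathbb E[U\mid U<0].$$

By Efron's theorem, $g$ is nondecreasing. Hence $g(U)$ and $U$ have nonnegative covariance given either value of $I$. The law of total covariance yields
$$\operatorname{Cov}(g(U),U)\ \ge\ \operatorname{Cov}\big(\mathbb E[g(U)\mid I],\,\mathbb E[U\mid I]\big)\ =\ \Delta\operatorname{Cov}(g(U),I).$$

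It remains to show that $\Delta\gtrsim\rho(\omega)$. By Lemma 4, $\Delta\ge-\mathbb EU\gtrsim\langle\omega,h\rangle$, and the standard deviation $\sigma$ of $U$ satisfies $\sigma\asymp\|\omega\|$. Since the density of $U$ is at most $1/\sigma$,
$$\mathbb E[U\mid U\ge0]\ge p\sigma/2,\qquad -\mathbb E[U\mid U<0]\ge(1-p)\sigma/2.$$
So $\Delta\ge\sigma/2\gtrsim\|\omega\|$ as well. ∎

### C. The Guarantee

**Theorem 2.** *There is an absolute constant $C$ such that, with shared matrices and log-concave opinions, $P\ge r^{-C}$ for every odd $n$, every $r\ge2$, every network, and every horizon.*

*Proof.* Let $\Lambda=\max\{1,\Gamma/\gamma\}$ and $\beta=\Lambda^2\Gamma\ln(4r)$. On the compact convex set $K=\{h\ge0:\Phi(h)\le\beta\}$ define
$$\omega_{vi}=a_{vi}\lambda_i,\qquad \pi(h)=\sum_v\frac{\omega_v}{\rho(\omega_v)}.$$
The map $\pi$ is continuous because each $\lambda_i$ is positive and continuous. No continuity of $\nu_h$ is needed. Fix $h$ from Lemma 2, write $\pi=\pi(h)$, and construct $X$ and $Z$ for this $h$.

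Let $E$ be the increasing event that $\langle\omega_v,Z\rangle\ge0$ for at least $k$ users $v$. Suppose that $\Pr(E)>1/(4r)$. The vector $y$ of Lemma 6 then satisfies $\Phi(\Lambda y)\le\beta$. Thus $\Lambda y\in K$, and $\Lambda\langle\pi,y\rangle\le\langle\pi,h\rangle$. Summing Lemmas 5 and 6 over the users gives
$$k\ \le\ \sum_v\Pr(\langle\omega_v,Z\rangle\ge0\mid E)\ \le\ \frac n2-\gamma\langle\pi,h\rangle+\Gamma\langle\pi,y\rangle\ \le\ \frac n2.$$
This contradicts $k>n/2$. Therefore $\Pr(E)\le1/(4r)$.

By (4), $\mathbb E\,\ell(X)\le\Pr(E)$. Markov's inequality gives $\nu_h(\mathcal S)\ge1/2$. By the Cauchy-Schwarz inequality and (3),
$$\tfrac14\le\nu_h(\mathcal S)^2\le e^{2\beta}\mu(\mathcal S).$$
Lemma 1 now gives $P\ge\frac r8(4r)^{-2\Lambda^2\Gamma}$. For a suitable $C$, this is at least $r^{-C}$ for all $r\ge2$. ∎

**Remark.** This proof gives a large constant $C$. The empty network shows that $C\ge1$ is necessary.

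## VI. General Opinions: The Condorcet Dimension

Without log-concavity, the worst exponent is governed by a constant from committee selection.

**Definition 2 (Condorcet Winning Set [7]).** In a finite election with strict rankings, a nonempty set $Q$ of alternatives is *winning* if no alternative is ranked above all members of $Q$ by more than half of the voters. The *maximum Condorcet dimension* $\kappa$ is the least integer such that every election has a winning set of size at most $\kappa$.

It is known that $\kappa\ge3$ [7] and $\kappa\le5$ [8]. A recent construction giving $\kappa\ge4$ is reported in [9]. Our proof does not depend on the value of $\kappa$.

**Theorem 3.**

1. *With shared matrices and any atomless opinion distributions, $P\ge2^{-\kappa(n+1)-1}\,r^{1-\kappa}$.*
2. *For every sufficiently large odd $n$, there is a shared DeGroot network with $t=1$ that has the following property. For every sufficiently large $r$, some atomless distribution, common to all users, gives $P=O(r^{1-\kappa}\ln^\kappa r)$.*

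*Proof.* **(1)** Let $\varepsilon=1/(2^{n+1}r)$, and consider the nonempty compact set
$$\Theta=\{\tau\in[0,1]^n:\Pr(AY\ge\tau)\ge\varepsilon\}.$$
We treat its points as alternatives, which user $v$ ranks by $\tau_v$.

Take an increasing sequence of finite subsets of $\Theta$ with dense union. In each subset, break ties arbitrarily and list a winning set as $\kappa$ points, with repetitions if needed. Along a subsequence, these lists converge to points $\tau^1,\dots,\tau^\kappa\in\Theta$. Let $\tau^*$ be their coordinatewise maximum. No point of $\Theta$ strictly exceeds $\tau^*$ in $k$ coordinates. Otherwise, a nearby point of the dense union would defeat one of the winning sets.

For every set $M$ of $k$ users, it follows that
$$\Pr\big((AY)_v>\tau_v^*\text{ for all }v\in M\big)\le\varepsilon.$$
Indeed, if this failed, then for small $\eta>0$ the vector equal to $\tau_v^*+\eta$ on $M$ and $0$ elsewhere would belong to $\Theta$. Each $(AY)_v$ is atomless, so the bound also holds with $\ge$ in place of $>$.

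Consequently, $Ax\ge\tau^*$ implies $\ell(x)\le2^n\varepsilon=1/(2r)$. The events $\{AY\ge\tau^j\}$ are increasing, so Harris's inequality gives
$$\mu(\mathcal S)\ge\Pr(AY\ge\tau^*)\ge\varepsilon^\kappa.$$
Lemma 1 proves the claim.

**(2)** Fix an election on alternatives $1,\dots,m$ with no winning set of size less than $\kappa$. For large odd $n\ge m$, replicate its voters as evenly as possible to obtain $n$ voters. Strict majorities are preserved once $n$ is large, so there is still no such winning set.

Identify the voters with the users, and the alternatives with users $1,\dots,m$. If voter $v$ ranks alternative $i$ in position $j$, set $a_{vi}=2^{-j}/(1-2^{-m})$. Set $a_{vi}=0$ for $i>m$. Whenever $v$ ranks $i$ above all members of a possibly empty set $Q$,
$$a_{vi}-\sum_{j\in Q}a_{vj}\ge2^{-m}. \tag{5}$$

Let $\delta=2^{-m-2}$ and $p=2\kappa(\ln r)/r$. Draw each initial opinion uniformly from $[1-\delta,1]$ with probability $p$, and uniformly from $[0,\delta]$ otherwise. The *type* of a candidate is the set $Q$ of users $i\le m$ whose initial opinion about her is in the upper interval. User $v$'s final opinion about her is within $\delta$ of $\sum_{j\in Q}a_{vj}$.

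For large $r$, each singleton type has probability at least $p/2$. Hence all singleton types occur among the candidates, except with probability at most $me^{-rp/2}=mr^{-\kappa}$.

Suppose that they all occur, and consider a candidate of type $Q$ with $|Q|<\kappa$. A majority ranks some alternative $i$ above all members of $Q$. By (5), a candidate of type $\{i\}$ defeats her. A Condorcet winner must therefore have a type of size at least $\kappa$. Altogether,
$$P\le mr^{-\kappa}+r\binom m\kappa p^\kappa=O(r^{1-\kappa}\ln^\kappa r).\qquad∎$$

**Remark.** At time $0$, the instance in part (2) is an impartial culture, so $P\gg1/r$. One round of averaging lowers this probability to at most $r^{-2+o(1)}$.

## VII. Candidate-specific Diffusion

The model of [1] permits different matrices for different candidates. Theorem 2 then fails, even if only the stubbornness differs.

**Theorem 4.** *For uniform initial opinions and each $r\ge2$, the infimum of $P$ over all odd $n$, all horizons, and all candidate-specific matrices equals $r/2^{r-1}$. At every horizon $t\ge1$, it is approached with one influence matrix common to all candidates.*

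*Proof.* **(1) Lower bound.** Replacing every initial opinion $b$ by $1-b$ preserves the distribution and reverses all final rankings. Thus $c_q$ defeats any given rival with probability $1/2$. These $r-1$ events are increasing in $B_q^{(0)}$ and decreasing in all other initial opinions. After we negate the latter coordinates, Harris's inequality shows that $c_q$ is a Condorcet winner with probability at least $2^{1-r}$. Summing over $q$ gives the bound.

**(2) Construction.** For each unordered pair $\{p,q\}$, create a block of $m$ users, with $m$ even. All influence weights within a block equal $1/m$, and there are no edges between blocks. The users of this block have stubbornness $0$ for $c_p$ and $c_q$, and stubbornness $1$ for the other candidates. Add one isolated user, with a self-loop, to make $n$ odd.

At any $t\ge1$, all users of block $\{p,q\}$ hold the block's average initial opinions about $c_p$ and $c_q$. The block therefore contributes $\pm m$ to the margin of $c_p$ over $c_q$. These signs are independent fair coins across the blocks.

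A block labelled by neither $p$ nor $q$ contributes a sum of $m$ independent fair signs to this margin. Its second moment is $m$. Now consider a block labelled by $p$ but not $q$, and let $\bar b$ be its average opinion about $c_p$. Given $\bar b$, its votes are independent signs of mean $2\bar b-1$. Its contribution has second moment at most
$$m+m^2\,\mathbb E(2\bar b-1)^2=4m/3.$$
The case with $p$ and $q$ exchanged is symmetric.

Fix $r$ and let $m\to\infty$. By Chebyshev's inequality and the union bound, every contest is decided by its own block with probability tending to $1$. The majority relation converges in distribution to a uniformly random tournament, so $P\to r/2^{r-1}$. ∎

## VIII. Related Works

**Probability of a Condorcet Winner.** The closest work is Sauermann's [2], which extends May's three-voter asymptotics [10] to every fixed odd electorate. She also finds the minimum probability when voters draw rankings independently from an arbitrary common distribution. For fixed $r\ge3$, that minimum is exponentially small in $n$, in contrast to Theorem 2. Pittel [11] lets both $n$ and $r$ grow under impartial culture, and Lin et al. [12] study committees in random elections with many candidates. Theorems 1–3 allow every dependence among the ballots that a shared averaging matrix can produce.

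**Winning Sets and Equilibria.** Elkind, Lang, and Saffidine [7] introduced Condorcet winning sets. A constant bound on their size follows from Jiang, Munagala, and Wang [13]. It was improved to six by Charikar et al. [14], and to five by Song, Nguyen, and Lin [8], who use an ordinal Lindahl equilibrium. The pricing step in Theorem 1 adapts Foley's argument that Lindahl equilibria lie in the core [6], with negative log-probability as the budget. Theorem 3 identifies the same constant $\kappa$ as an exponent for single winners.

**Majority Relations.** Using one block of voters for each pair of candidates goes back to McGarvey [15]. The lower bound in Theorem 4 parallels Keller's bound of $3/4$ for balanced monotone rules on three alternatives [16].

**Voting after Diffusion.** Our model is that of [1], which optimizes seeds for given initial opinions. Haddadan, Xin, and Gao [17] study the manipulation of rankings under linear social influence. Mossel, Neeman, and Tamuz [18] study information aggregation in elections held after discrete dynamics. We know of no earlier bounds on the probability of a Condorcet winner that hold across all FJ networks.

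## IX. Conclusions

With shared matrices and a fixed odd electorate, the empty network has the worst exponent for log-concave opinions. For general atomless opinions and a fixed large electorate, the worst exponent is $\kappa-1$. Shared matrices and log-concavity also give a polynomial lower bound that is independent of the number of users, and candidate-specific stubbornness destroys this bound.

Two questions remain open. The first is whether Theorem 2 holds with $r^{-1-o(1)}$ uniformly in $n$, which we proved only for $n=o(\log r)$. The second is whether, with shared matrices, a polynomial bound independent of $n$ holds without log-concavity.
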